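# Buffer Size for Routing on a Line under Limited-Rate Central Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary injects packets at rate 1 with burstiness $\sigma$ into a line of $n$ nodes with unit-capacity links, and all packets are destined for the end of the line. Centralized forwarding is known to need buffers of size $\sigma+2$, whereas local forwarding needs $\Theta(\sigma+\log n)$. We ask how much a central controller has to *say* in order to close this gap. In our model the controller sees all buffers but can only broadcast a short message, the same to all nodes. Each node sees its two neighbors, and knows its index, the round number and the parameters.

We determine the optimal buffer size of deterministic algorithms up to a constant factor. With one broadcast bit per round, it is $\Theta(\sigma+\log^* n)$. More generally, it is $\Theta(\sigma+1+\log^* n-\log^* b)$ with $b\le n$ bits per round, and $\Theta(\sigma+\log^* n+\log\tau)$ with one bit every $\tau\le n$ rounds. We also show that the exact optimum $\sigma+2$ requires $\log n-O(1)$ bits per round, while $\sigma+5$ can be achieved with $O(\log\log n+\log(\sigma+2))$ bits per round.

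## 1 Introduction

We consider packet forwarding on a line with a single destination. Each link carries one packet per round, and an adversary may inject up to $T+\sigma$ packets in any $T$ consecutive rounds, at nodes of its choice. The quantity of interest is the buffer size needed to guarantee that no packet is lost.

Miller and Patt-Shamir [1] proved that the answer is $\sigma+2$ for centralized algorithms. Their algorithm moves long trains of packets in a single step. They motivated central control by software-defined networks, and gave evidence that it is needed by showing that two natural local rules perform badly on the line. Dobrev et al. [2] and Patt-Shamir and Rosenbaum [3] then proved that the best local algorithms use buffers of size $\Theta(\sigma+\log n)$.

In these results a controller is either absent or able to instruct every node in every round. But its instructions are traffic too, so it is natural to limit their rate, just as we limit the rate of the adversary. Since one private bit per node would specify the entire schedule, we count *broadcast* bits. To start a train it is enough to announce the index of its first node [5], so about $\log n$ bits per round give optimal buffers. Our question is what can be done with fewer. A controller with one bit per round cannot even report where packets are injected: while it spells out one address, the adversary uses $\log n$ new ones.

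Our positive result is that such a controller is nevertheless almost as good as an unrestricted one. We give an algorithm that uses one broadcast bit per round and buffers of size $O(\sigma+\log^* n)$. A node compares its load with that of its successor, and the broadcast serves only to break near-ties. Nodes need to know their index, the round number, $n$ and $\sigma$. For every $k\ge0$, a variant of the algorithm uses buffers of size $\sigma+3k+2$ and $O(\log^{(k+1)}n+\log(\sigma+k+2))$ bits per round, where $\log^{(j)}$ is the $j$-fold logarithm. In terms of $n$, three more buffer slots thus buy an exponential saving in control traffic.

Our negative result is that the iterated logarithm is necessary for every deterministic algorithm, even if nodes have unlimited memory and can read the entire state of their neighbors. Together, the bounds show that the optimal buffer size is

$$
\begin{aligned}
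&\Theta(\sigma+1+\log^* n-\log^* b)&&\text{with } b \text{ bits per round, } 1\le b\le n,\\
&\Theta(\sigma+\log^* n+\log\tau)&&\text{with one bit every } \tau \text{ rounds, } 1\le\tau\le n.
\end{aligned}
$$

We also show that, up to $O(1)$ bits, a full address per round is the price of the exact bound $\sigma+2$. The lower bounds use injection rate exactly 1. The constants in the one-bit upper bound are large, and we have not tried to optimize them.

### 1.1 More related work

The injection model comes from network calculus [7] and adversarial queuing theory [8]. The closest result to ours is by Patt-Shamir and Rosenbaum [4], who interpolate between local and central control in a different way. If each node sees the current loads up to distance $d$, then the optimal buffer size is $\Theta(\sigma+\lceil(\log n)/d\rceil)$. For constant $\sigma$, matching the effect of one broadcast bit therefore takes a viewing radius of $\Omega(\log n/\log^* n)$. Multiple destinations are studied in [5], and a more permissive adversary in [6]. We know of no earlier work that limits the controller's bandwidth in this setting. Our model resembles online computation with advice [9], except that our controller does not know the future.

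We borrow several ideas. At high loads our algorithm is the odd-even downhill rule of [2, 3]. Lemma 13 is a version of the plateau lemma of [3], and Theorem 23 is the halving argument of [2, 3] applied to a silent period. The induction in Lemma 10 follows the analysis of the greedy strategy for cup games [10, 11]. Potentials like our $\Psi_s$ are used in gradient clock synchronization [12], and the charge per component in Definition 7 is borrowed from total-variation denoising [13]. The repeated shortening of addresses is in the spirit of Cole and Vishkin [14].

**Organization of the paper.** The model appears in Section 2. Section 3 presents the algorithm and its analysis. Section 4 proves the matching lower bounds, and Section 5 lists open problems.

## 2 Model

**The system.** There are nodes $1,\dots,n$, where $n\ge2$, and a sink $n+1$. Link $e$ leads from node $e$ to node $e+1$ and has capacity 1. The *load* $\ell(v)$ is the number of packets at node $v$. We add a fictitious node $0$ and set $\ell(0)=\ell(n+1)=0$ at all times. For $0\le x\le y\le n$, the *interval* $(x,y]$ is the set of nodes $\{x+1,\dots,y\}$. It is entered by link $x$ and left by link $y$.

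**Input.** All packets are destined for the sink. Let $\sigma\ge0$ be an integer.

**Definition 1.** An injection pattern is *$(1,\sigma)$-bounded* if, for every $T$, it injects at most $T+\sigma$ packets in any $T$ consecutive rounds.

**Executions.** All buffers are empty at the end of round 0. Each later round consists of an *injection step*, then the broadcast (if any), and then a *forwarding step*. A *configuration* is the vector of loads at the start or after one of the steps. The *buffer size* of an algorithm is the supremum of the loads over all configurations and all $(1,\sigma)$-bounded patterns. When discussing a forwarding step, we write $f(e)\in\{0,1\}$ for the number of packets sent over link $e$, and we mark values after the step by a superscript $+$.

**Algorithms.** All algorithms are deterministic. The *controller* knows the entire execution so far. It broadcasts either a string of $b$ bits in every round, or a single bit in each of the rounds $\tau,2\tau,\dots$. The *state* of a node consists of its load and arbitrary memory. Nodes know their index, the round number and all parameters. An injection changes only the load of the node that receives it. In the forwarding step, each node reads the broadcast and the states of its two neighbors, decides whether to forward a packet, and updates its memory. Our algorithms use less than this: a node remembers only recent broadcasts, and reads only its successor's load.

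**Notation.** Logarithms are to base 2. For $x\ge1$, let $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log(\log^{(j)}x)\}$. Let $\log^*x$ be the least $j$ with $\log^{(j)}x=1$.

## 3 The Steered-Downhill Algorithm

In this section we prove the upper bounds. The idea is to split the possible loads into bands, and to give each band its own stream of commands. Commands for the lowest band carry full addresses, so they arrive slowly. They still ensure that only $\mathrm{polylog}(n)$ nodes rise well above that band. Commands for the next band concern only those few nodes, so they can use addresses of $O(\log\log n)$ bits and arrive much faster. After $\log^* n$ such reductions, a local rule takes care of what is left.

### 3.1 Algorithm

Assume that one bit is broadcast every $\tau\ge1$ rounds. The algorithm has integer parameters $k\ge0$ and $B\ge\sigma+3k+2$. We partition the possible loads into *bands*

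$$\{0\},\ \{1,2\},\ \{3\},\ \{4,5\},\ \dots,\ \{3k-2,3k-1\},\ \{3k\},\ \{3k+1\},\ \{3k+2\},\ \dots$$

In every round, each band assigns a *tie bit* $r(e)\in\{0,1\}$ to each link $e\in\{0,\dots,n\}$.

> **Forwarding rule.** Node $v$ forwards a packet if and only if either $\ell(v)$ lies in a higher band than $\ell(v+1)$, or both lie in the same band and that band has $r(v)=1$.

There are three kinds of bands.

1. The *resting* bands $\{0\},\{3\},\dots,\{3k\}$ have all tie bits equal to 0. In particular, an empty node never tries to forward.
2. The *top* band $\{3k+i\}$, for $i\ge1$, has all tie bits equal to $i\bmod 2$.
3. The $j$-th *steered* band $\{3j-2,3j-1\}$, for $1\le j\le k$, takes its tie bits from the controller.

The following property holds however the tie bits are chosen. It will allow us to analyze each band separately.

**Observation 2.** Consider a band with least element $\alpha$, greatest element $\beta$ and tie bits $r$. If $\ell(e)\ge\alpha$ and $\ell(e+1)\le\beta$, then $f(e)\ge r(e)$. If $\ell(e)\le\beta$ and $\ell(e+1)\ge\alpha$, then $f(e)\le r(e)$.

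It remains to specify the steered bands. Let $Q=2^{10}\tau B^2$, and define

$$w_1=\lceil\log(Qn)\rceil,\qquad w_{j+1}=\lceil\log(Qw_j^2)\rceil,\qquad W_j=2^{w_j},$$

$$M_j=W_j^4,\qquad T_j=8w_jk\tau,\qquad \theta_j=40w_jBT_j.$$

Note that $W_j\ge Q$. Since $k\le B$, we also have $2\theta_j\le Qw_j^2\le W_{j+1}$.

A *command* for the $j$-th steered band is computed from a configuration, called its *snapshot*, as follows.

1. Find a nonempty interval $J$ that maximizes $\big(\sum_{v\in J}\ell(v)-\theta_j\big)/|J|$, taking the lexicographically first if there are several. Denote the maximum by $s^*$. The *target* $z$ is the middle node of $J$, rounded down.
2. The *cut* $c$ is the least residue modulo $M_j$ such that no node of load greater than $3j-2$ is within distance $W_j$ of an integer congruent to $c$. If there is no such residue, let $c=0$.

The command consists of $c$ and $z\bmod M_j$, so it has $8w_j$ bits. While it is in force, the tie bits of the band are given by

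$$r(e)=1\iff (e-c)\bmod M_j\ \ge\ (z-c)\bmod M_j. \tag{1}$$

A short address also matches many nodes other than $z$. The cut ensures that these false matches do no harm, because of the following fact.

**Observation 3.** If no node of $(x,y]$ is congruent to $c$ modulo $M_j$, then $r(x)\le r(x+1)\le\dots\le r(y)$. If in addition $z\in(x,y]$, then for $x\le e\le y$ we have $r(e)=1$ exactly when $e\ge z$.

The $k$ steered bands share the channel in round-robin order. For band $j$, time is divided into *phases* of $T_j$ rounds, and the band owns exactly $8w_j$ broadcast bits in each phase. The controller takes a snapshot at the start of each phase and transmits its command during that phase. The command is then in force throughout the next phase. In the first phase, the nodes use the command of the empty configuration. Thus the snapshot of the command in force in round $t$ was taken at the end of a round $t_1$ with $t-2T_j\le t_1<t$.

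### 3.2 Analysis

Fix a $(1,\sigma)$-bounded pattern, and a finite prefix of the sequence of configurations in which no load exceeds $B$. The word *always* will mean "in every configuration of this prefix," and we consider only steps within the prefix. We will show that, for suitable $B$, the loads are in fact so far below $B$ that the next step cannot exceed it.

We measure congestion by the amount by which an interval exceeds a given level.

**Definition 4.** For a real *level* $s$, the *excess* of a set $X$ of nodes is $\mathrm{exc}_s(X)=\sum_{v\in X}(\ell(v)-s)$. Let $\Psi_s$ be the maximum of $\mathrm{exc}_s$ over all intervals, including the empty one. When $s$ is understood, we write $S(e)=\mathrm{exc}_s((0,e])$.

Clearly $\Psi_s$ is non-increasing in $s$, every load is at most $s+\Psi_s$, and $S^+(e)=S(e)-f(e)$. Most of the analysis is devoted to the following statement, for $1\le j\le k+1$.

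> **Invariant $I_j$:** We always have $\Psi_{3j-3}\le W_j$, and there are always at most $15W_j^2$ nodes of load at least $3j-2$.

A link need not obey the tie bit of a given band, since its endpoints may lie in other bands. Our first lemma compensates for this by moving the ends of an interval by at most one position.

**Lemma 5.** Consider a forwarding step, a band with least element $\alpha\ge1$, greatest element $\beta$ and tie bits $r$, and a level $s\in[\alpha,\beta]$.

(a) For $1\le y\le n$, there is $y'\in\{0,\dots,n\}$ with $|y'-y|\le1$ and $S(y')\ge S^+(y)+r(y)$.

(b) For $0\le x<n$, there is $x'\in\{0,\dots,n\}$ with $|x'-x|\le1$ and $S(x')\le S^+(x)+r(x)$.

*Proof.* (a) If $f(y)\ge r(y)$, take $y'=y$. Otherwise $f(y)=0$ and $r(y)=1$, and we need $S(y')\ge S(y)+1$. By Observation 2, either $\ell(y+1)\ge\beta+1$ and $y'=y+1$ works, or $\ell(y)\le\alpha-1$ and $y'=y-1$ works.

(b) If $f(x)\le r(x)$, take $x'=x$. Otherwise we need $S(x')\le S(x)-1$. By Observation 2, either $\ell(x)\ge\beta+1$ and $x'=x-1$ works, or $\ell(x+1)\le\alpha-1$ and $x'=x+1$ works. ∎

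The next lemma explains the role of the resting bands. Once the excess below a resting band is small, a node can be above that band only if there was a recent injection nearby.

**Lemma 6.** Let $\{g\}$ be a resting band with $g\ge3$, and let $W>\sigma$ be an integer. If always $\Psi_{g-1}\le W$, then there are always at most $15W^2$ nodes of load greater than $g$.

*Proof.* We work at level $s=g-\frac12$. Call a nonempty interval *anchored* if its first node has load greater than $g$. Suppose that $(x,y]$ is anchored after a forwarding step. We construct an interval $(x',y']$, with $|x'-x|\le1$ and $|y'-y|\le1$, that is anchored before the step and satisfies

$$\mathrm{exc}_s((x',y'])\ge \mathrm{exc}^+_s((x,y])+\tfrac12. \tag{2}$$

Note that $\ell(x+1)\ge g$, since a node receives at most one packet. If $f(x)=0$, then $\ell(x+1)>g$, and we take $x'=x$. If $f(x)=1$, then $\ell(x)>g$ by Observation 2, and we take $x'=x-1$. In both cases $\ell(x'+1)>g$ and $S(x')\le S^+(x)$. For the right end there are three cases.

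1. If $f(y)=1$, take $y'=y$.
2. If $f(y)=0$ and $\ell(y+1)\ge g$, take $y'=y+1$.
3. If $f(y)=0$ and $\ell(y+1)<g$, then $\ell(y)<g$ by the forwarding rule. In particular, $y\ne x+1$. Take $y'=y-1$.

In each case $x+1\le y'\le n$ and $S(y')\ge S^+(y)+\frac12$, which proves (2).

Now suppose that $\ell(v)>g$ in some configuration, and that none of the last $2W$ injection steps placed a packet within distance $2W$ of $v$. Start from the anchored interval $\{v\}$ and apply the construction backward through $2W$ forwarding steps. The intervals stay within distance $2W$ of $v$, so the intervening injection steps do not affect them. We cannot reach the initial configuration, which has no anchored interval. We therefore obtain an interval whose excess at level $s$ is greater than $W$, contradicting $\Psi_s\le\Psi_{g-1}\le W$.

Hence every node of load greater than $g$ is within distance $2W$ of one of at most $2W+\sigma$ injections. There are at most $(4W+1)(2W+\sigma)\le15W^2$ such nodes. ∎

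We now turn to a steered band. Until the end of Lemma 10, fix $1\le j\le k$ and assume Invariant $I_j$. We drop the subscript from $w_j,W_j,M_j,T_j,\theta_j$, and set

$$h=3j-2,\qquad m=4w,\qquad \varepsilon=\frac1{2m}.$$

A command relieves only one place, while the adversary may load many. So we need a potential that adds up all heavy intervals.

**Definition 7.** The *components* of a set $X\subseteq\{1,\dots,n\}$ are its maximal nonempty intervals. If $X$ has $p$ components, let $F_s(X)=\mathrm{exc}_s(X)-p\theta$. Let $P_s=\max_XF_s(X)\ge0$, and call a maximizing set *$s$-optimal*. A command *serves* a level $s\in[h,h+1]$ if its snapshot has $s^*\ge s+\varepsilon$.

By the definition of $s^*$, the snapshot satisfies

$$\mathrm{exc}_{s^*}(J)=\theta,\qquad\text{and}\qquad \mathrm{exc}_{s^*}(K)\le\theta\ \text{ for every interval }K. \tag{3}$$

The key point is that a single target is good for all served levels at once, and that it stays good although the snapshot becomes outdated.

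**Lemma 8.** If the command in force in a round serves $s$, then every set that is $s$-optimal at the end of that round contains the target $z$.

*Proof.* Since $s^*>0$, the interval $J$ holds at least $\theta$ packets in the snapshot, so $|J|\ge\theta/B$.

Let $X$ be a set with $z\notin X$, and let $K$ be the maximal interval with $z\in K\subseteq J\setminus X$. Then $J\setminus K$ consists of $i\in\{0,1,2\}$ nonempty intervals, and in each of them the node adjacent to $K$ belongs to $X$. Hence adding $K$ to $X$ increases the number of components by at most $1-i$. Let

$$G=\mathrm{exc}_s(K)-(1-i)\theta,$$

evaluated in the snapshot. At most $2T$ packets have left $K$ since the snapshot, so at the end of the round $F_s(X\cup K)-F_s(X)\ge G-2T$.

We claim that $G\ge\varepsilon\theta/(2B)$. By (3), $\mathrm{exc}_{s^*}(K)\ge(1-i)\theta$, and so $G\ge\varepsilon|K|$. This proves the claim if $|K|\ge\theta/(2B)$. Otherwise $|K|<|J|/2$. As $K$ contains the middle node of $J$, it contains neither end of $J$. So $i=2$, and since $s\le B$ we get $G\ge\theta-s|K|\ge\theta/2$, which again proves the claim.

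Finally, $\varepsilon\theta/(2B)=\frac52T>2T$, so $X$ is not $s$-optimal. ∎

We can now describe the effect of forwarding on the potential.

**Lemma 9.** For $s\in[h,h+1]$, every forwarding step satisfies $P_s^+\le P_s$. If the command in force serves $s$, then $P_s^+\le P_s-1$.

*Proof.* Let $X$ be $s$-optimal after the step, with components $(x_1,y_1],\dots,(x_p,y_p]$. Removing a component does not increase $F^+_s$, so each component has $\mathrm{exc}^+_s\ge\theta$. Neither does filling the gap between two consecutive components, so each such gap has $\mathrm{exc}_s^+\le-\theta$. Hence all components and gaps have at least $\theta/B\ge2$ nodes.

We first show that no component $K$ contains a node congruent to the cut. By Invariant $I_j$, we have $|K|\le\mathrm{exc}^+_{h-1}(K)\le W$. Since the snapshot, $K$ has received at most $2T+\sigma$ packets by injection and at most $2T$ by forwarding. As $4T+\sigma<\theta$, its excess at level $s$ was positive in the snapshot. So it contained a node of load greater than $h$, and all of $K$ is within distance $W$ of that node. In the choice of the cut, such nodes rule out at most $15W^2(2W+1)<M$ residues. Thus a valid cut was found, and no node of $K$ is congruent to it.

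By Observation 3, $r(y_i)-r(x_i)\ge0$ for each $i$. If the command serves $s$, then by Lemma 8 some component contains $z$, and for that component the difference is 1.

Apply Lemma 5 to every $x_i$ and $y_i$. Since components and gaps have at least two nodes, the resulting intervals $(x_i',y_i']$ are well defined and disjoint. Their union has at most $p$ components, and therefore

$$P_s\ \ge\ \sum_{i=1}^p\big(S(y_i')-S(x_i')\big)-p\theta\ \ge\ P_s^++\sum_{i=1}^p\big(r(y_i)-r(x_i)\big).$$

Both statements follow. ∎

While a level is served, forwarding keeps up with injections. When it is not served, its potential is at most half the potential of a slightly lower level. This gives a geometric decrease across the band.

**Lemma 10.** We always have $\Psi_{h+1}\le2\theta$.

*Proof.* Let $s_i=h+i/m$, $D=2T+\sigma+1$ and $U_i=2^{m-i}+2D$. We prove by induction on $i=0,\dots,m$ that always $P_{s_i}\le U_i$. For $i=0$, Invariant $I_j$ gives $P_h\le15W^2B\le W^4=2^m$.

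Let $i\ge1$, and consider a configuration in round $t\ge1$. Let $t_0\le t$ be the last round whose command does not serve $s_i$. Such a round exists, because the empty configuration has $s^*<0$. The snapshot of that command was taken at the end of a round $t_1$ with $t_0-2T\le t_1<t_0$, and it has $s^*<s_i+\varepsilon$.

Let $X$ be $s_i$-optimal in this snapshot. Applying (3) to each component gives $P_{s_i}\le\varepsilon|X|$. On the other hand,

$$U_{i-1}\ge F_{s_{i-1}}(X)=P_{s_i}+|X|/m\ge2\varepsilon|X|.$$

Hence $P_{s_i}\le U_{i-1}/2$ in the snapshot.

Since then, at most $t-t_1+\sigma$ packets have been injected, and each raised $P_{s_i}$ by at most 1. By Lemma 9, no forwarding step raised it, and the forwarding steps of rounds $t_0+1,\dots,t-1$ each lowered it by at least 1. So its current value is at most

$$U_{i-1}/2+(t-t_1+\sigma)-(t-t_0-1)\ \le\ U_{i-1}/2+D\ =\ U_i.$$

This completes the induction. Taking $i=m$ gives $\Psi_{h+1}\le\theta+P_{h+1}\le\theta+4T+2\sigma+3\le2\theta$. ∎

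**Corollary 11.** Invariants $I_1,\dots,I_{k+1}$ hold. Moreover, for $1\le j\le k$ we always have $\Psi_{3j-1}\le W_{j+1}$.

*Proof.* Invariant $I_1$ holds because $nB\le W_1$. Given $I_j$ with $j\le k$, Lemma 10 yields $\Psi_{3j}\le\Psi_{3j-1}\le2\theta_j\le W_{j+1}$. Lemma 6 with $g=3j$ then yields the second part of $I_{j+1}$. ∎

Nothing so far depends on the tie bits of the top bands. To analyze those bands, we use a standard fact about a single queue.

**Observation 12.** Let $Z\ge0$ be a quantity that is initially 0. Suppose that an injection step raises $Z$ by at most the number of injected packets, and that each forwarding step satisfies $Z^+\le\max\{Z-1,0\}$. Then always $Z\le\sigma+1$.

Indeed, if $t_1<t$ is the last round before $t$ that ended with $Z=0$, then throughout round $t$ we have $Z\le(t-t_1+\sigma)-(t-t_1-1)$.

**Lemma 13.** Let $k\ge1$ and $g\in\{3k+2,3k+4,\dots\}$. Then always $\Psi_{g+1}\le\sigma+1+\Psi_{g-3}/3$.

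*Proof.* We work at level $g+1$. Call an interval $(x,y]$ *open* if $\ell(x)<g$, and let $Z$ be the maximum excess of an open interval. The empty interval $(0,0]$ is open, so $Z\ge0$. An interval that is open after an injection step was open before it, so that step raises $Z$ by at most the number of injected packets.

Suppose that after a forwarding step an open interval $(x,y]$ has excess $Z^+>0$. If $f(x)=0$, then $\ell(x)<g$, and we let $x'=x$. If $f(x)=1$, then $\ell(x)\le g$. As the band $\{g\}$ has tie bits 0, Observation 2 gives $\ell(x+1)<g$, and we let $x'=x+1$. In both cases $\ell(x')<g$ and $S(x')\le S^+(x)$.

The band $\{g+1\}$ has tie bits 1, so Lemma 5(a) provides $y'\ge y-1$ with $S(y')\ge S^+(y)+1$. If $x'>y'$, then $y=x+1=x'$ and hence $\ell^+(y)\le g$, contradicting $Z^+>0$. So $(x',y']$ is an open interval before the step, and its excess is at least $Z^++1$. By Observation 12, always $Z\le\sigma+1$.

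Now take any interval $(u,y]$, and let $x\le u$ be the largest index with $\ell(x)<g$. All nodes of $(x,u]$ have load at least $g$, so $3(u-x)\le\Psi_{g-3}$ and

$$\mathrm{exc}_{g+1}((u,y])\le\mathrm{exc}_{g+1}((x,y])+(u-x)\le\sigma+1+\Psi_{g-3}/3.$$

This proves the lemma. ∎

The last ingredient is the rate at which the addresses shrink. Let $q=\lceil\log Q\rceil+1\ge11$.

**Lemma 14.** For all $j\ge1$, we have $w_j\le2(q+\log^{(j)}n)$.

*Proof.* We have $w_1\le q+\log n$. If the claim holds for $j$, then $w_j\le4q\log^{(j)}n$, and so

$$w_{j+1}\le q+2\log w_j\le q+4+2\log q+2\log^{(j+1)}n.$$

The claim for $j+1$ follows, since $4+2\log q\le q$ for $q\ge11$. ∎

Putting the pieces together gives our main upper bound.

**Theorem 15.** Suppose that one bit is broadcast every $\tau\ge1$ rounds. With $k=\log^*n$ and

$$B=5\sigma+6\log^*n+16\lceil\log\tau\rceil+256,$$

Steered-Downhill has buffer size at most $B$ against $(1,\sigma)$-bounded injections.

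*Proof.* Consider a prefix in which no load exceeds $B$. By Corollary 11 and Lemma 14, always $\Psi_{3k-1}\le2^{2q+2}$. Applying Lemma 13 with $g=3k+2,3k+6,\dots$ gives

$$\Psi_{3k-1+4i}\le 2^{2q+2}/3^i+\tfrac32(\sigma+1)\qquad\text{for all }i\ge0.$$

Taking $i=2q+2$, we see that every load in the prefix is at most $3k+8q+8+\frac32(\sigma+1)$. One more step adds at most $\sigma+1$ packets to any node. Since $q\le12+\log\tau+2\log B$, every load in the next configuration is at most

$$\big(3k+8\log\tau+\tfrac52\sigma+107\big)+16\log B\ \le\ B/2+B/2,$$

where we used $B\ge256$. By induction on the length of the prefix, no load ever exceeds $B$. ∎

### 3.3 Wider channels

If the controller can afford one short address in every round, then the reduction can stop early, and the last stage can move trains as in [1].

**Theorem 16.** For every $k\ge0$, there is an algorithm with buffer size at most $\sigma+3k+2$ against $(1,\sigma)$-bounded injections that broadcasts $O(\log^{(k+1)}n+\log(\sigma+k+2))$ bits per round. The hidden constant is absolute.

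*Proof.* Let $h=3k+1$. Run Steered-Downhill with $\tau=1$ and $B=2\sigma+3k+3$, but give the band $\{h\}$ a fresh command after every injection step. Its target $z$ is a node of maximum load. Its cut $c$ is a residue modulo $M_{k+1}$ to which no node of load at least $h$ is congruent, or 0 if there is none. Its tie bits are given by (1) with $j=k+1$. This takes at most $8w_{k+1}+1$ bits per round in total, which is within the stated bound by Lemma 14.

Consider a prefix in which no load exceeds $B$. Corollary 11 still applies, so by Invariant $I_{k+1}$ a valid cut always exists. We show that $Z=\sum_v\max\{\ell(v)-h,0\}$ satisfies the conditions of Observation 12. This is clear for injection steps.

Before a forwarding step, call a maximal nonempty interval of nodes with load at least $h$ a *run*. Nodes outside the runs have load at most $h$ after the step. A run $(x,y]$ has $f(x)=0$ and $f(y)=1$, so it loses exactly one packet. A node $v$ of the run ends below $h$ only if it has load $h$, forwards a packet and receives none. It then ends with load $h-1$. So the contribution of the run to $Z$ changes by the number of such nodes minus 1. By Observation 2, such a node satisfies

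$$\big(v=x+1\ \text{ or }\ r(v-1)=0\big)\quad\text{and}\quad\big(v=y\ \text{ or }\ r(v)=1\big).$$

By Observation 3, at most one node of each run meets these conditions, and in a run containing $z$ only $z$ meets them. If $Z>0$, then $\ell(z)>h$, so no node of the run containing $z$ ends below $h$. Hence $Z^+\le\max\{Z-1,0\}$.

It follows that all loads in the prefix are at most $h+\sigma+1=\sigma+3k+2$. So the loads in the next configuration are at most $B$, and the theorem follows by induction. ∎

## 4 Lower Bounds

In this section we show that no algorithm does asymptotically better. Fix any algorithm in the model of Section 2. A *history* is a finite injection pattern with exactly one packet in each round. The *density* of a nonempty interval is its average load.

If a history ends with an interval of density at least $h$, then the buffer size is at least $h+\sigma+1$: the adversary can inject $\sigma+1$ packets at the fullest node in the next round, and then stop. So it suffices to construct histories that end with high density.

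The state of a node at the end of a round is determined by the broadcast and by the states, after the injection step, of the nodes within distance 2. Its forwarding decision depends only on the broadcast and the states within distance 1. This implies the following.

**Observation 17.** Suppose that two executions agree up to the end of some round. Suppose also that in the next $T$ rounds they have the same broadcasts, and the same injections at all nodes at distance less than $2T$ from $v$. Then $v$ makes the same forwarding decisions in both executions during these $T$ rounds.

### 4.1 Short broadcasts

Assume that $b\ge1$ bits are broadcast in each round. On a long line, short streams of injections at two distant places must sometimes produce the same broadcasts. This alone does not defeat the algorithm, since it could make room at every place consistent with what was broadcast.

However, making room means moving packets forward, and upstream of all injections the supply of packets is finite. The adversary will first provoke such precautionary moves until no more can be provoked.

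**Definition 18.** A history is *settled* for an interval $(x,y]$ if, in every extension whose additional injections all lie in $(x,y]$, link $x$ carries no packet during the additional rounds.

**Lemma 19.** Let $1\le x_1<\dots<x_m\le n$. Every history has an extension, with additional injections only in $(x_1,x_m]$, that is settled for $(x_i,x_m]$ for all $i<m$ simultaneously.

*Proof.* We treat $i=1,\dots,m-1$ in this order. As long as the current history is not settled for $(x_i,x_m]$, replace it by an extension that injects only in $(x_i,x_m]$ and sends a packet over link $x_i$. Each replacement reduces the number of packets in $(0,x_i]$, so this process ends. All injections made for later values of $i$ also lie in $(x_i,x_m]$, so the history remains settled for that interval. ∎

After this preparation, the pigeonhole principle does apply. It increases the density by a constant, at the cost of an exponential decrease in length.

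**Lemma 20.** Let $T\ge1$ be an integer and let $m=2^{bT+1}$. If a history ends with an interval of $4Tm$ nodes and density at least $h$, then some extension ends with an interval of $4T$ nodes and density at least $h+\frac18$.

*Proof.* Write the interval as $(x_0,x_m]$, where $x_i=x_0+4Ti$, and let $V_i=(x_{i-1},x_i]$ for $1\le i\le m$. Let $H$ be the extension provided by Lemma 19. In each additional round, $(x_0,x_m]$ gains one packet by injection and loses at most one over link $x_m$. So its density at the end of $H$ is still at least $h$.

Let $H_i$ extend $H$ by $T$ rounds of injections at node $x_i-2T$. Call $i$ *good* if, for some $j>i$, the broadcasts during these $T$ rounds are the same in $H_i$ and $H_j$. Each of the $2^{bT}$ possible broadcast sequences accounts for at most one index that is not good. So at least $m/2$ indices are good.

Let $i$ be good, with $j$ as above. Since $H$ is settled for $(x_i,x_m]$, link $x_i$ is idle in the last $T$ rounds of $H_j$. Node $x_i$ is at distance at least $2T$ from both injection sites. By Observation 17, link $x_i$ is therefore also idle in the last $T$ rounds of $H_i$. Hence $V_i$ holds at least $T$ more packets after $H_i$ than after $H$.

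For each good $i$, count the packets in $V_i$ after $H_i$. For every other $i$, count the packets in $V_i$ after $H$. These $m$ counts sum to at least $4Tmh+Tm/2$, so one of them is at least $4T(h+\frac18)$. ∎

**Theorem 21.** Every deterministic algorithm that broadcasts $b\ge1$ bits per round has buffer size at least

$$\sigma+\max\{1,\ (\log^*n-\log^*b)/8\}$$

against $(1,\sigma)$-bounded injections.

*Proof.* The bound $\sigma+1$ is trivial, so we may assume that $k=\log^*n-\log^*b-3$ is positive. Let $T_0=1$ and $T_{i+1}=T_i\,2^{bT_i+1}$. The numbers $a_i=4bT_i\ge4$ satisfy

$$a_{i+1}=a_i\,2^{a_i/4+1}\le2^{a_i}\qquad\text{and}\qquad a_0=4b\le2^{2^b}.$$

So $\log^*a_k\le k+2+\log^*b<\log^*n$, and hence $4T_k\le a_k<n$.

Start with the empty history and any interval of $4T_k$ nodes, and apply Lemma 20 with $T=T_{k-1},\dots,T_0$. We reach density at least $k/8$, so the buffer size is at least $\sigma+1+k/8$. ∎

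At the exact optimum of [1], a direct argument shows that the controller can save almost nothing.

**Theorem 22.** Every deterministic algorithm with buffer size at most $\sigma+2$ against $(1,\sigma)$-bounded injections broadcasts $b\ge\log(n-1)-2$ bits per round.

*Proof.* For such an algorithm, every history ends with all loads at most 1. Inject at node 1 in every round. The interval $(0,e]$ never holds more than $e$ packets at the end of a round, so link $e$ is idle in at most $e$ rounds altogether. Hence there is a round $t$ in which all of the links $1,\dots,n$ carry a packet. At the start of that round, nodes $2,\dots,n$ have load exactly 1.

Move the injection of round $t$ to a node $x\ge2$. All loads must again be at most 1 at the end of the round. So $f(v-1)\le f(v)$ for $2\le v\le n$, with strict inequality at $v=x$. Thus exactly the nodes $x,\dots,n$ forward.

If $x'\ge x+4$, then node $x+2$ forwards when the injection is at $x$, but not when it is at $x'$. By Observation 17 with $T=1$, the two broadcasts differ. So the choices $x=2,6,10,\dots$ yield at least $(n-1)/4$ distinct broadcasts. ∎

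### 4.2 Infrequent broadcasts

While the controller is silent the algorithm is local, and the argument of [2, 3] applies. We include it to confirm that it holds for nodes with indices and memory.

**Theorem 23.** Every deterministic algorithm that broadcasts only in rounds $\tau,2\tau,\dots$ has buffer size at least $\sigma+\frac18\log\min\{n,\tau\}$ against $(1,\sigma)$-bounded injections.

*Proof.* Suppose that a history ends with an interval of $L=8T$ nodes, and that the next $T$ rounds have no broadcast. Consider two extensions by $T$ rounds, one injecting at the first node of the interval and the other at its last node. By Observation 17, the link between the two halves of the interval carries the same number $\varphi$ of packets in both.

In the first extension, the left half gains at least $T-\varphi$ packets. In the second, the right half gains at least $\varphi$ packets, since at most $T$ packets leave it. So in one of the extensions, the corresponding half ends with density at least $T/L=\frac18$ above the original density of the interval.

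Let $L_0$ be the largest power of two not exceeding $\min\{n,\tau\}$. If $L_0<8$, the trivial bound $\sigma+1$ suffices. Otherwise, apply the step above from the empty history with $L=L_0,L_0/2,\dots,8$. This takes fewer than $L_0/4<\tau$ rounds and reaches density at least $(\log L_0-2)/8$. Adding $\sigma+1$ gives the claim. ∎

### 4.3 Optimality

We can now combine the upper and lower bounds.

**Corollary 24.** On the unit-capacity line with $(1,\sigma)$-bounded injections, the optimal buffer size of deterministic algorithms is

1. $\Theta(\sigma+1+\log^*n-\log^*b)$ with $b$ bits per round, for $1\le b\le n$, and
2. $\Theta(\sigma+\log^*n+\log\tau)$ with one bit every $\tau$ rounds, for $1\le\tau\le n$.

*Proof.* Part 2 follows from Theorem 15, Theorem 21 with $b=1$, and Theorem 23. The lower bound in part 1 is Theorem 21.

For the upper bound in part 1, let $\Delta=\log^*n-\log^*b$. If $b\ge4$, then $\log^*(\log^{(\Delta+2)}n)=\log^*b-2$, and so $\log^{(\Delta+2)}n\le\log b$. In this case, Theorem 16 with $k=\Delta+1$ gives buffer size at most $\sigma+3\Delta+5$ using $O(\log b+\log(\sigma+\Delta+3))$ bits per round. If this number of bits is at most $b$, we are done.

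Otherwise, and also when $b<4$, we have $b=O(\log(\sigma+\Delta+3))$. Then $\log^*n=\Delta+\log^*b=O(\sigma+\Delta+1)$, and Theorem 15 with $\tau=1$ gives the required bound. ∎

## 5 Conclusion

On the line, nearly all the benefit of central control can be delivered by one broadcast bit per round. The remaining $\log^* n$ term cannot be removed by any constant number of bits, because an adversary running at full rate can exhaust the precautions of a deterministic algorithm.

Several questions remain open. The first is whether the upper bound extends to trees. Our potential does not carry over directly, since packets from side branches can raise the excess of a heavy set at many nodes in the same round. The second is whether randomization helps against an oblivious adversary, as Lemma 19 relies on predicting the algorithm. Finally, we have charged only for what the controller says. It would be interesting to limit also what it hears, for example by replacing it with a single shared wire on which the nodes themselves write.
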